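# Geometric means of 2×2 matrices, flat surfaces in hyperbolic space, and equality in the Kubo–Ando bound for composite quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-copy converse bounds in composite i.i.d. state discrimination come from the set $\mathcal C(\mathcal R)$ of operators whose tensor powers are dominated by mixtures of tensor powers of elements of $\mathcal R$. Frenkel, Mosonyi, Vrana and Weiner determined this set for two operators. They asked for an explicit description for three or more, and for the cases of equality in the resulting Kubo–Ando bound.

We describe $\mathcal C(\mathcal R)$ for every compact set of positive definite $2\times2$ matrices. Matrices of determinant one are points of hyperbolic 3-space. For a finite set $\mathcal R$ of such points, not all on one geodesic, the maximal elements of $\mathcal C(\mathcal R)$ form the unique convex body containing $\mathcal R$ whose boundary is smooth and intrinsically flat away from $\mathcal R$. For three points, this boundary is isometric to a doubled Euclidean triangle. Unequal determinants lead to the same construction applied to balls.

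For an invertible qubit state tested against two non-commuting invertible alternatives, we give a closed-form necessary and sufficient condition for the Kubo–Ando bound to equal the strong converse exponent, whenever the bound is attained at a finite Rényi order $\alpha>1$. Under the same assumptions in any finite dimension, we show that for almost every null state the bound is strict whenever it is attained at a mean with weight in $(0,1)$.

## I. Motivation and overview

### A. Quantum state discrimination

Suppose that $n$ finite-dimensional quantum systems are either all in a known state $\varrho$, or all in the same unknown state from a compact set $\mathcal A$. If the probability of wrongly accepting $\varrho$ must be at most $e^{-nr}$, then the best probability of rightly accepting it decays with the *strong converse exponent*

$$\mathrm{sc}_r(\varrho\|\mathcal A):=-\lim_{n\to\infty}\frac1n\log\max\left\{\operatorname{Tr}\varrho^{\otimes n}T:\ 0\le T\le I,\ \max_{\sigma\in\mathcal A}\operatorname{Tr}\sigma^{\otimes n}T\le e^{-nr}\right\}.\tag{1}$$

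The limit exists because tensor products of feasible tests are feasible. Rescaling the tests shows that it is 1-Lipschitz in $r$, so it agrees with both strong converse exponents of [1].

For a single alternative, (1) is expressed through the sandwiched Rényi divergences $D^*_\alpha$ [2]. Composite exponents need not equal those of the worst pair of states [3,4]. Better single-copy bounds are obtained from the set

$$\mathcal C(\mathcal R):=\left\{C\ge0:\ \operatorname{Tr}C^{\otimes n}T\le\max_{A\in\mathcal R}\operatorname{Tr}A^{\otimes n}T\ \text{ for all }n\text{ and all }T\ge0\right\},$$

since every element of $\mathcal C(\mathcal A)$ can be treated as one more, possibly subnormalized, alternative.

Frenkel, Mosonyi, Vrana and Weiner [1] proved that $\mathcal C(\{\sigma_1,\sigma_2\})$ consists of the operators dominated by one of the Kubo–Ando means [5]

$$G_t:=\sigma_2\#_t\sigma_1=\sigma_2^{1/2}\left(\sigma_2^{-1/2}\sigma_1\sigma_2^{-1/2}\right)^t\sigma_2^{1/2},\qquad t\in[0,1].$$

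The best bound of this kind for two alternatives is therefore

$$\mathrm{sc}_r(\varrho\|\{\sigma_1,\sigma_2\})\ \ge\ b_r:=\sup_{t\in[0,1]}\ \sup_{\alpha\ge1}\ \frac{\alpha-1}{\alpha}\left[r-D^*_\alpha(\varrho\|G_t)\right].\tag{2}$$

It is an equality for commuting invertible $\sigma_1,\sigma_2$ [6]. Two problems are singled out in [1]. One is to describe the set $\max\mathcal C(\mathcal R)$ of maximal elements explicitly for three or more operators. The other is to decide when (2), or its analogue for the direct exponent, is an equality in the non-commutative case.

### B. Operator geometric means

It is proposed in [1] to regard the elements of $\max\mathcal C(\mathcal R)$ as the geometric means of $\mathcal R$. The usual multivariate means [7,8,9] lie in the closed geodesic convex hull of $\mathcal R$.

Further means arise by placing the matrices on arcs of a circle and applying complex interpolation [10]. Roy [11] recently showed that limits of this construction exhaust the monotone means that respect unitary conjugations, direct sums and tensor products. He also gave a test, in terms of tensor products, for prescribing their values. This is the closest earlier work on the first problem. It classifies the means in all dimensions through a limiting procedure. Here we determine the shape of the set of maximal elements in dimension two.

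### C. Overview of results

The positive definite $2\times2$ matrices of determinant one form hyperbolic 3-space $\mathbb H$, and its geodesics are the curves $t\mapsto B\#_tA$. A *convex body* is a compact geodesically convex set with non-empty interior. A smooth surface in $\mathbb H$ is *flat* if its induced metric is locally Euclidean.

**Theorem I.1.** *Let $\mathcal R\subset\mathbb H$ be finite and not contained in a geodesic. There is exactly one convex body $K\supseteq\mathcal R$ such that $\partial K\setminus\mathcal R$ is smooth and flat, and*
$$\max\mathcal C(\mathcal R)=K.$$
*If $|\mathcal R|=3$, then $\partial K$ is isometric to two copies of a Euclidean triangle glued along their sides, with vertices at the three matrices.*

Up to a common factor, this covers invertible qubit states of equal purity. The geodesic convex hull of three points is two-dimensional, so the usual means fill a set of zero volume in $K$. In Section III we reduce membership in $\mathcal C(\mathcal R)$ to a planar obstacle problem. In Section IV we prove Theorem I.1 together with its versions for compact sets and for unequal determinants.

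Section V expresses (1) for invertible qubit states through the same obstacle problem. We use this in Section VI to study equality in (2). Call $(t,\alpha)\in[0,1]\times[1,\infty)$ *optimal at rate $r$* if one of the following holds:

- $\alpha>1$, and the supremum in (2) is attained at $(t,\alpha)$;
- $\alpha=1$, and $r=D(\varrho\|G_t)=\min_{u\in[0,1]}D(\varrho\|G_u)$. This is the largest rate with $b_r=0$.

For an optimal pair, put

$$G:=G_t,\qquad s:=1-\frac1\alpha,\qquad X:=G^{-s/2}\varrho\,G^{-s/2},\qquad\omega:=\frac{X^\alpha}{\operatorname{Tr}X^\alpha}.\tag{3}$$

**Theorem I.2.** *Let $\varrho,\sigma_1,\sigma_2$ be invertible qubit states with $[\sigma_1,\sigma_2]\ne0$, and let $(t,\alpha)$ be optimal at rate $r$.*

*(i) If $0<t<1$, then (2) is an equality if and only if*
$$[\varrho,G]=0\qquad\text{and}\qquad\operatorname{Tr}\omega\log G\le\tfrac12\log\det G.$$

*(ii) If $t=1$, then (2) is an equality if and only if*
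$$\operatorname{Tr}\sigma_1^{i\theta}\omega\,\sigma_1^{-i\theta}\log\left(\sigma_1^{-u/2}\sigma_2\sigma_1^{-u/2}\right)\le(1-u)\operatorname{Tr}\omega\log\sigma_1,\qquad u\in[0,1],\ \theta\in\mathbb R.\tag{4}$$
*The case $t=0$ is symmetric.*

Theorem VI.1 treats non-commuting invertible alternatives in any finite dimension. For almost every $\varrho$, it shows that (2) is strict at every rate that has an optimal pair with $0<t<1$.

Several of our tools are classical. The description of surfaces in $\mathbb H$ by horospheres is due to Epstein [12], and the holomorphic representation of flat surfaces to Gálvez, Martínez and Milán [13]. Fels [14] related invariant domains of holomorphy in complex reductive groups to curvature conditions on their boundaries. Lemma IV.2 uses the idea behind the circle construction of [10,11]. Section VI B uses Stein–Hirschman interpolation in the manner of [15].

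## II. Preliminaries

We write $D(\varrho\|C):=\operatorname{Tr}\varrho(\log\varrho-\log C)$. With $s=1-1/\alpha$ and the Schatten norm $\|\cdot\|_\alpha$, we have $D^*_\alpha(\varrho\|C)=s^{-1}\log\|C^{-s/2}\varrho C^{-s/2}\|_\alpha$. The binary entropy is denoted by $h$. All compact sets are assumed to be non-empty.

For invertible $\sigma_1,\sigma_2$, the self-adjoint operator $H_t:=G_t^{-1/2}\big(\tfrac{d}{dt}G_t\big)G_t^{-1/2}$ satisfies

$$G_{t+u}=G_t^{1/2}e^{uH_t}G_t^{1/2}.\tag{5}$$

In particular, $[\sigma_1,\sigma_2]\ne0$ implies $[G_t,H_t]\ne0$ for every $t$.

Let $\mathbb P$ be the set of positive definite $2\times2$ matrices. A *potential* is a function $u$ on $\mathbb C^2\setminus\{0\}$ with $u(cz)=u(z)+\log|c|^2$. The difference of two potentials is a function of the point $[z]$ of the Riemann sphere. A potential is called (sub)harmonic if $u(1,\zeta)$ and $u(\zeta,1)$ are. A subharmonic potential, extended by $u(0):=-\infty$, is plurisubharmonic on $\mathbb C^2$. The basic examples are

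$$\phi_A(z):=\log\langle z,A^{-1}z\rangle,\qquad A\in\mathbb P.$$

They satisfy $\phi_{gAg^*}(gz)=\phi_A(z)$, and $A\le B$ if and only if $\phi_A\ge\phi_B$.

The line element $\|P^{-1/2}\,dP\,P^{-1/2}\|$ on $\mathbb H$ has curvature $-1$, and its distance is $d(P,Q)=\log\|Q^{-1/2}PQ^{-1/2}\|$. Inversion and the maps $P\mapsto gPg^*$, $g\in SL_2(\mathbb C)$, are isometries. For fixed $z$, the function $P\mapsto\phi_P(z)$ is a Busemann function of the ideal point $[z]$. It is convex, non-constant on every non-trivial geodesic segment, and its negative gradient is the unit vector pointing to $[z]$. A surface with principal curvatures $\kappa_1,\kappa_2$ has intrinsic curvature $\kappa_1\kappa_2-1$.

Schur–Weyl duality for qubits gives

$$A^{\otimes n}\cong\bigoplus_{0\le l\le n/2}(\det A)^l\,A^{\otimes m}\big|_{\vee^m\mathbb C^2}\otimes I_{N_l},\qquad m=n-2l,\qquad\frac{e^{nh(l/n)}}{(n+1)^2}\le N_l\le e^{nh(l/n)}.\tag{6}$$

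For $\xi$ in the symmetric subspace $\vee^m\mathbb C^2$, let $\|\xi\|_A^2:=\langle\xi,A^{\otimes m}\xi\rangle$ and $\|\xi\|_{\mathcal R}:=\max_{A\in\mathcal R}\|\xi\|_A$.

We use the following two results.

**Lemma II.1** [16, Theorem 4.3.4]. *Let $E\subset\mathbb C^2$ be compact. If $u(z)>\sup_Eu$ for some plurisubharmonic $u$ on $\mathbb C^2$, then $|p(z)|>\sup_E|p|$ for some polynomial $p$.*

**Lemma II.2** [17]. *Let $W$ be a measurable map from the unit circle into a compact subset of $\mathbb P$. Then $W=FF^*$ almost everywhere, for a matrix function $F$ such that $F$ and $F^{-1}$ are bounded and holomorphic in the unit disc.*

## III. Reduction to an obstacle problem

For compact $\mathcal R\subset\mathbb P$, define

$$U_{\mathcal R}:=\sup\left\{u:\ u\text{ is a subharmonic potential and }u\le\phi_A\text{ for all }A\in\mathcal R\right\}.$$

This is the solution of the planar obstacle problem with obstacle $\min_{A\in\mathcal R}\phi_A$.

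**Lemma III.1.** *(i) $U_{\mathcal R}$ is subharmonic, $U_{\mathcal R}-\phi_I$ is bounded, and $U_{\mathcal R}$ is harmonic where $U_{\mathcal R}<\min_{A\in\mathcal R}\phi_A$.*

*(ii) We have $U_{\{A,B\}}=\min_{t\in[0,1]}\phi_{A\#_tB}$. Moreover, $U_{\{A,B\}}$ equals $\phi_A$ at $A^{1/2}y$ if and only if $\langle y,\log(A^{-1/2}BA^{-1/2})y\rangle\le0$.*

**Proof.** (i) The potential $\phi_I-c$ is a competitor for large $c$. The obstacle is continuous, so the upper semicontinuous regularization of $U_{\mathcal R}$ is a competitor, and hence equals $U_{\mathcal R}$. Near a point where $U_{\mathcal R}$ is below the obstacle, its harmonic replacement in a small disc is also a competitor. This proves harmonicity.

(ii) By congruence we may take $A=I$ and $B=\operatorname{diag}(b_1,b_2)$. Let $u$ be a competitor and $y$ a unit vector. The subharmonic function $u(B^{\zeta/2}y)$ is bounded above on the strip $0\le\operatorname{Re}\zeta\le1$ and is at most $0$ on its edges. Hence it is at most $0$ on the strip, which says that $u\le\phi_{B^t}$.

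Conversely, $\phi_{B^t}(1,\zeta)=\log(b_1^{-t}+b_2^{-t}|\zeta|^2)$ is jointly convex in $(t,\log|\zeta|)$. Its minimum over $t$ is therefore convex in $\log|\zeta|$. It is thus subharmonic away from $0$ and $\infty$, and by continuity at these points too. The last assertion follows by differentiating the convex function $t\mapsto\phi_{B^t}(y)$ at $t=0$. $\square$

For $C\ge0$ let $\delta(C,\mathcal R):=\max_{\|y\|=1}U_{\mathcal R}(C^{1/2}y)$. For invertible $C$ this is $\max(U_{\mathcal R}-\phi_C)$.

**Lemma III.2.** *Let $C\ne0$ and $\delta:=\delta(C,\mathcal R)$. Then*
$$\|\xi\|_C^2\le(m+1)e^{m\delta}\|\xi\|_{\mathcal R}^2,\qquad\xi\in\vee^m\mathbb C^2,\ m\ge1.$$
*For every $\eta>0$ there is an $m_0$ such that, for every multiple $m$ of $m_0$, some $\xi\ne0$ satisfies*
$$\|\xi\|_C^2\ge(m+1)^{-1}e^{m(\delta-\eta)}\|\xi\|_{\mathcal R}^2.$$

**Proof.** Every homogeneous polynomial of degree $m$ has the form $p_\xi(z)=\langle\xi,z^{\otimes m}\rangle$. Averaging over the unit sphere gives $\|\xi\|_A^2=(m+1)\int|p_\xi(A^{1/2}y)|^2dy$. Together with the Cauchy–Schwarz inequality, this yields

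$$\max_{\|y\|=1}|p_\xi(A^{1/2}y)|^2\le\|\xi\|_A^2\le(m+1)\max_{\|y\|=1}|p_\xi(A^{1/2}y)|^2.\tag{7}$$

By the first inequality, $\frac1m\log(|p_\xi|^2/\|\xi\|_{\mathcal R}^2)\le U_{\mathcal R}$. The second, applied to $C$, gives the upper bound.

For the lower bound, let $E:=\{A^{1/2}y:A\in\mathcal R,\ \|y\|\le1\}$. Choose a unit vector $y$ attaining $\delta$, and put $z:=e^{-(\delta-\eta)/2}C^{1/2}y$. Then $U_{\mathcal R}(z)=\eta>0\ge\sup_EU_{\mathcal R}$. By Lemma II.1, some polynomial $q$ satisfies $|q(z)|>1=\sup_E|q|$.

The set $E$ is invariant under phases, so each of the $O(N)$ homogeneous components of $q^N$ is bounded by $1$ on $E$. For large $N$, one of them, say $p$, has $|p(z)|>1$. Its degree $m_0$ is positive, and (7) applied to the powers of $p$ gives the claim. $\square$

Put $A_{(q)}:=(\det A)^qA$, with $0^0=1$, and $\mathcal R_{(q)}:=\{A_{(q)}:A\in\mathcal R\}$.

**Theorem III.3.** *Let $\mathcal R\subset\mathbb P$ be compact and $C\ge0$. Then $C\in\mathcal C(\mathcal R)$ if and only if $\delta(C_{(q)},\mathcal R_{(q)})\le0$ for all $q\ge0$.*

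**Proof.** Let $C\in\mathcal C(\mathcal R)$. Test with the tensor product of $\xi\in\vee^m\mathbb C^2$ and $l$ singlets. This gives $\|\xi\|_{C_{(q)}}\le\|\xi\|_{\mathcal R_{(q)}}$ with $q=l/m$, and Lemma III.2 yields the condition for rational $q$. For invertible $C$ it extends to all $q$ by continuity. For singular $C$ it is void when $q>0$.

Conversely, assume the condition. We have $U_{\mathcal R_{(q)}}\ge\phi_I-c-q\log\max_A\det A$ with $c$ independent of $q$. Letting $q\to\infty$ gives $\det C\le\max_A\det A$. With Lemma III.2, we obtain

$$(\det C)^l\|\xi\|_C^2\le(m+1)\max_{A\in\mathcal R}(\det A)^l\|\xi\|_A^2,\qquad l,m\ge0,\ \xi\in\vee^m\mathbb C^2.$$

For $T\ge0$, (6) expresses $\operatorname{Tr}A^{\otimes n}T$ as a sum of at most $(n+1)^2$ terms $(\det A)^l\|\xi\|_A^2$, with vectors $\xi$ independent of $A$. Hence $\operatorname{Tr}C^{\otimes n}T\le(n+1)^3\max_A\operatorname{Tr}A^{\otimes n}T$. Applying this to $T^{\otimes k}$ and letting $k\to\infty$ removes the prefactor. $\square$

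## IV. Maximal elements and flat surfaces

For a compact convex set $K\subset\mathbb H$, define its *support potential*

$$S_K(z):=\min_{P\in K}\phi_P(z).$$

The closed ball $\operatorname{Ball}(P,a)$ has support potential $\phi_P-a=\phi_{e^aP}$. The signed distance $\operatorname{sd}(Q,K)$ is $d(Q,K)$ for $Q\notin K$, and $-\max\{a:\operatorname{Ball}(Q,a)\subseteq K\}$ for $Q\in K$.

**Lemma IV.1.** *(i) The minimum defining $S_K(z)$ is attained at a unique point $p_K(z)$. We have $p_K(z)=P$ exactly when the direction from $P$ to $[z]$ is an outer normal of $K$ at $P$. The map $p_K$ is continuous and onto $\partial K$.*

*(ii) We have $\max(S_K-\phi_Q)=\operatorname{sd}(Q,K)$. In particular, $K=\{Q\in\mathbb H:\phi_Q\ge S_K\}$.*

*(iii) $S_K$ is of class $C^{1,1}$, and $p_K(z)$ is the only $P\in\mathbb H$ for which $\phi_P$ agrees with $S_K$ to first order at $z$.*

*(iv) If $K$ is a convex body and $\partial K$ is smooth near $p_K(z)$, then $S_K$ has a second-order expansion at $z$. Its Laplacian has the sign of the intrinsic curvature of $\partial K$ at $p_K(z)$.*

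**Proof.** (i) This follows from the properties of Busemann functions listed in Section II and from compactness.

(ii) Busemann functions are 1-Lipschitz, so $S_K-\phi_Q\le d(Q,K)$. If $Q\notin K$, equality holds at the ideal end of the ray that starts at the point of $K$ nearest to $Q$ and passes through $Q$. Hence $K=\{Q:\phi_Q\ge S_K\}$. It follows that $\operatorname{Ball}(Q,a)\subseteq K$ if and only if $\phi_Q-a\ge S_K$, which settles the case $Q\in K$.

(iii) Move $(p_K(z),[z])$ to $(I,[(1,0)])$ by an element of $SL_2(\mathbb C)$. By (i), every $P\in K$ then satisfies

$$P^{-1}=\begin{pmatrix}a+\tau&w\\\bar w&a-\tau\end{pmatrix},\qquad\tau\ge0,\qquad a^2=1+\tau^2+|w|^2.$$

For $|\zeta|<1$ we get $e^{\phi_P(1,\zeta)}\ge a(1+|\zeta|^2)-2|\zeta|\sqrt{a^2-1}\ge1-|\zeta|^2$. Thus

$$\log(1-|\zeta|^2)\le S_K(1,\zeta)\le\log(1+|\zeta|^2).\tag{8}$$

The normalizing elements range over a compact set. So $S_K$ is touched at every point, from both sides, by functions with uniformly bounded second derivatives. Hence it is $C^{1,1}$. If $\phi_P$, $P\in\mathbb H$, agrees with it to first order at $(1,0)$, then the first column of $P^{-1}$ is $(1,0)$, so $P=I$.

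(iv) In the same normalization, after a rotation, $\partial K$ is given near $I$ by $\tau=\frac12(\kappa_1w_1^2+\kappa_2w_2^2)+o(|w|^2)$. Here $w=w_1+iw_2$ and $\kappa_j\ge0$. On this surface,

$$\phi_P(1,\zeta)=\sum_j\frac{1+\kappa_j}{2}w_j^2+2\operatorname{Re}(w\zeta)+|\zeta|^2+o(|w|^2+|\zeta|^2).$$

Minimizing over $w$ gives $S_K(1,\zeta)=\sum_j\frac{\kappa_j-1}{\kappa_j+1}\zeta_j^2+o(|\zeta|^2)$, where $\zeta=\zeta_1+i\zeta_2$. The Laplacian is $4(\kappa_1\kappa_2-1)/((1+\kappa_1)(1+\kappa_2))$. $\square$

Call a compact set $\mathcal K\subset\mathbb P$ *closed under factorization* if $F(0)F(0)^*\in\mathcal K$ whenever $F$ is as in Lemma II.2 and $FF^*\in\mathcal K$ almost everywhere on the circle.

**Lemma IV.2.** *If $\mathcal K$ is closed under factorization, then $v:=\min_{A\in\mathcal K}\phi_A$ is subharmonic.*

**Proof.** The potential $v$ is continuous. Let $z(w)$, $|w|\le1$, be an affine disc in $\mathbb C^2\setminus\{0\}$, and let $\eta>0$. Choose a piecewise constant $W(w)\in\mathcal K$ with $\phi_{W(w)}(z(w))\le v(z(w))+\eta$ on the circle, and factor $W=FF^*$. With averages taken over the circle,

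$$v(z(0))\le\log\|F(0)^{-1}z(0)\|^2\le\int\log\|F(w)^{-1}z(w)\|^2\le\int v(z(w))+\eta.\qquad\square$$

For compact $\mathcal R\subset\mathbb H$, define its *flat hull* by

$$\operatorname{Fl}(\mathcal R):=\{P\in\mathbb H:\ \phi_P\ge U_{\mathcal R}\}.$$

**Proposition IV.3.** *The set $K:=\operatorname{Fl}(\mathcal R)$ is compact and convex, contains $\mathcal R$, and has $S_K=U_{\mathcal R}$. Moreover,*
$$\mathcal C(\mathcal R)=\{C\ge0:\ C\le P\text{ for some }P\in K\},\qquad\max\mathcal C(\mathcal R)=K.$$

**Proof.** Compactness follows from Lemma III.1(i), and convexity from $U_{\mathcal R}\le U_{\{P,Q\}}\le\phi_{P\#_tQ}$ for $P,Q\in K$. Clearly $\mathcal R\subseteq K$.

Let $F$ be as in Lemma II.2 with $FF^*\in K$ almost everywhere. The maximum principle for $(\det F)^{\pm1}$ gives $|\det F(0)|=1$. For a unit vector $y$, the function $U_{\mathcal R}(F(w)y)$ is bounded and subharmonic. By upper semicontinuity, its radial upper limits are at most $\phi_{FF^*}(Fy)=0$ almost everywhere. Hence it is at most $0$ at $w=0$, and $F(0)F(0)^*\in K$.

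By Lemma IV.2, $S_K$ is therefore a competitor in the definition of $U_{\mathcal R}$, so $S_K\le U_{\mathcal R}$. The reverse inequality holds by the definition of $K$.

Theorem III.3 gives $K\subseteq\mathcal C(\mathcal R)$. Now let $C\in\mathcal C(\mathcal R)$ be invertible. Then $\det C\le1$, so $C=e^{-c}Q$ with $c\ge0$ and $Q\in\mathbb H$. Since $\phi_Q+c\ge S_K$, Lemma IV.1(ii) gives $P\in K$ with $d(P,Q)\le c$. This means $C\le P$.

If $C=|z\rangle\langle z|\ne0$, then $S_K(z)\le0$, which means $C\le p_K(z)$. Finally, distinct elements of $\mathbb H$ are incomparable, so every element of $K$ is maximal. $\square$

If $\mathcal R$ lies on a geodesic, then by Lemma III.1(ii) its flat hull is the segment it spans. The other cases are described next.

**Theorem IV.4.** *Let $\mathcal R\subset\mathbb H$ be compact and not contained in a geodesic, and let $K:=\operatorname{Fl}(\mathcal R)$.*

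*(i) $K$ is a convex body, and $\partial K\setminus\mathcal R$ is real analytic and flat.*

*(ii) If $K'\supseteq\mathcal R$ is a convex body and $\partial K'\setminus\mathcal R$ is smooth and flat, then $K'\subseteq K$. If $\mathcal R$ is finite, then $K'=K$.*

*(iii) If $K'\supseteq\mathcal R$ is a convex body with smooth boundary of non-negative intrinsic curvature, then $K\subseteq K'$.*

**Proof.** (i) Suppose that $K$ has empty interior. Then it is a two-dimensional subset of a plane. Normalize as in Lemma IV.1(iii) at a relative interior point, so that the plane is $\tau=0$. The lower bound in (8) is then attained for all small $\zeta$. But $\log(1-|\zeta|^2)$ is not subharmonic, a contradiction.

Let $\Omega:=\{[z]:p_K(z)\notin\mathcal R\}$. By uniqueness of the minimizer, this is the set where $U_{\mathcal R}$ is below the obstacle. So $U_{\mathcal R}$ is harmonic on $\Omega$, and $p_K(\Omega)=\partial K\setminus\mathcal R$.

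Near a point of $\Omega$, which we may take to lie in the chart $(1,\zeta)$, write $U_{\mathcal R}(1,\zeta)=\log|f(\zeta)|^2$ with $f$ holomorphic and non-vanishing. Put

$$M:=\begin{pmatrix}f-\zeta f'&f'\\-\zeta/f&1/f\end{pmatrix},\qquad\text{so that}\qquad\det M=1,\qquad M'M^{-1}=\begin{pmatrix}0&ff''\\-f^{-2}&0\end{pmatrix}.$$

For $P:=(M(\zeta)^*M(\zeta))^{-1}$ we have

$$e^{\phi_P(1,\zeta+\epsilon)}=|f+f'\epsilon|^2+|\epsilon/f|^2,\qquad e^{U_{\mathcal R}(1,\zeta+\epsilon)}=|f+f'\epsilon|^2+\operatorname{Re}(\bar ff''\epsilon^2)+O(|\epsilon|^3).$$

These agree to first order, so Lemma IV.1(iii) gives the parametrization

$$p_K(1,\zeta)=(M^*M)^{-1}.\tag{9}$$

The inequality $\phi_P\ge U_{\mathcal R}$ gives $|f^3f''|\le1$. The formula for $M'M^{-1}$ shows that (9) pulls the metric of $\mathbb H$ back to

$$\left|ff''\,d\zeta-\overline{f^{-2}\,d\zeta}\right|^2.$$

The one-form inside is closed. Hence, where $|f^3f''|<1$, the map (9) is an analytic immersion with flat induced metric. By invariance of domain, it then parametrizes a neighbourhood of $p_K(1,\zeta)$ in $\partial K$.

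It remains to exclude $|f^3f''|=1$. If this holds at a point, then $f^3f''$ is constant nearby by the maximum principle. With $Q:=f^2$ we have $f^3f''=\frac12QQ''-\frac14Q'^2$, whose derivative is $\frac12QQ'''$. So $Q$ is a polynomial of degree at most two, with discriminant of modulus $4$. After applying an element of $SL_2(\mathbb C)$, we have $U_{\mathcal R}(z)=\log|2z_1z_2|$ locally. By unique continuation, this holds on the whole component $\Omega_0$ of $\Omega$.

The closure of $\Omega_0$ avoids the zeros of $z_1z_2$, because $U_{\mathcal R}-\phi_I$ is bounded. On this closure, Lemma IV.1(iii) and continuity give

$$p_K(z)=\operatorname{diag}\left(|z_1/z_2|,\ |z_2/z_1|\right).$$

Consider a circle $|z_1/z_2|=\text{const}$ that meets $\Omega_0$. The corresponding diagonal matrix $P$ is not in $\mathcal R$, whereas $p_K(\partial\Omega_0)\subseteq\mathcal R$. So the circle does not meet $\partial\Omega_0$, and it lies in $\Omega_0$. Thus every direction at $P$ orthogonal to the geodesic of diagonal matrices is an outer normal of $K$. This forces $K$ into that geodesic, contrary to the assumption.

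(ii) By Lemma IV.1(iii) and (iv), $S_{K'}$ is harmonic on $\Omega':=\{[z]:p_{K'}(z)\notin\mathcal R\}$. This set is not the whole sphere, since otherwise $\phi_I-S_{K'}$ would be strictly subharmonic on a compact surface. Off $\Omega'$ we have $S_{K'}=\min_{A\in\mathcal R}\phi_A\ge U_{\mathcal R}$. The maximum principle gives $S_{K'}\ge U_{\mathcal R}$ everywhere, that is, $K'\subseteq K$.

If $\mathcal R$ is finite, the complement of $\Omega'$ is a finite union of sets $\{S_{K'}=\phi_A\}$. Since $S_{K'}$ is $C^{1,1}$, its Laplacian equals $\Delta\phi_A>0$ almost everywhere on each of them. So $S_{K'}$ is subharmonic and lies below the obstacle. Hence $S_{K'}\le U_{\mathcal R}$, and $K'=K$.

(iii) By Lemma IV.1(iii) and (iv), $S_{K'}$ is again a competitor, so $S_{K'}\le U_{\mathcal R}$. $\square$

**Proof of Theorem I.1.** Only the last assertion remains. We use two facts from the intrinsic geometry of surfaces [18,19].

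- The boundary of a convex body in $\mathbb H$, with its path metric, is a sphere of curvature at least $-1$ in the sense of Alexandrov. In particular, it has bounded integral curvature, and its total angles lie in $(0,2\pi]$.
- Such a surface is Euclidean with conical singularities if its curvature measure has finite support.

By Theorem IV.4(i), the curvature measure of $\partial K$ is supported in $\mathcal R$. The angle deficits are smaller than $2\pi$ and add up to $4\pi$. So for $|\mathcal R|=3$, all three matrices are cone points. A Euclidean cone metric on the sphere with three cone points is determined up to scale by its angles [19]. It is therefore the double of a triangle with half these angles. $\square$

We now drop the assumption on the determinants. Since $\mathcal C(c\mathcal R)=c\,\mathcal C(\mathcal R)$, we may assume that $\det A\ge1$ for $A\in\mathcal R$. For $\lambda\ge1$ put

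$$K_\lambda:=\operatorname{Fl}\Big(\bigcup_{A\in\mathcal R}\operatorname{Ball}\big(A/\sqrt{\det A},\ \tfrac\lambda2\log\det A\big)\Big),\qquad\Gamma(P):=-\sup_{\lambda\ge1}\frac{\operatorname{sd}(P,K_\lambda)}{\lambda}.$$

**Theorem IV.5.** *Let $\mathcal R\subset\mathbb P$ be compact and normalized as above. For $P\in\mathbb H$, we have $e^cP\in\mathcal C(\mathcal R)$ if and only if $c\le\Gamma(P)$. Every element of $\mathcal C(\mathcal R)$ is dominated by some $e^{\Gamma(P)}P$. In particular,*
$$\max\mathcal C(\mathcal R)\subseteq\{e^{\Gamma(P)}P:\ P\in\mathbb H\}\subseteq\mathcal C(\mathcal R).$$

**Proof.** For $\lambda=1+2q$, the ball assigned to $A$ has support potential $\phi_{A_{(q)}}$. So the union of the balls and $\mathcal R_{(q)}$ define the same obstacle, and $U_{\mathcal R_{(q)}}=S_{K_\lambda}$. For $C=e^cP$, Lemma IV.1(ii) gives

$$\delta(C_{(q)},\mathcal R_{(q)})=\operatorname{sd}(P,K_\lambda)+\lambda c.$$

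The first assertion now follows from Theorem III.3.

It remains to dominate $|z\rangle\langle z|\in\mathcal C(\mathcal R)$ by an invertible element. Choose $\mu>0$ with $A\ge\mu I$ on $\mathcal R$, and let $\mathcal K:=\{C\in\mathcal C(\mathcal R):C\ge\mu I\}$. This set is closed under factorization, by the maximum principle for $\|T^{1/2}F^{\otimes n}\|_2$ and $\|F^{-1}\|$. Lemma IV.2 and Theorem III.3 give $\min_{C\in\mathcal K}\phi_C(z)\le U_{\mathcal R}(z)\le0$, as required. $\square$

The identity $U_{\mathcal R}=S_{K_1}$ also shows that $U_{\mathcal R}$ is $C^{1,1}$ for every compact $\mathcal R\subset\mathbb P$.

## V. The strong converse exponent for qubits

Fix $r$, an invertible qubit state $\varrho$, and a compact set $\mathcal A$ of invertible qubit states. For $0\le x<1/2$ put

$$A[x]:=\left(e^{r+h(x)}(\det A)^x\right)^{1/(1-2x)}A,\qquad\mathcal F_x:=\{I\}\cup\{\sigma[x]:\sigma\in\mathcal A\},$$

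$$\Psi(x):=h(x)+x\log\det\varrho+(1-2x)\max\left(U_{\mathcal F_x}-\phi_\varrho\right).$$

Uniformly in $x$, the function $U_{\mathcal F_x}-\phi_I$ is within a constant of $-\log\max_{A\in\mathcal F_x}\|A\|$. Hence $\Psi$ extends continuously to $[0,1/2]$, with

$$\Psi(\tfrac12)=\log2+\tfrac12\log\det\varrho-\max\Big\{0,\ r+\log2+\tfrac12\max_{\sigma\in\mathcal A}\log\det\sigma\Big\}.\tag{10}$$

**Theorem V.1.** *In this setting, $\mathrm{sc}_r(\varrho\|\mathcal A)=-\max_{0\le x\le1/2}\Psi(x)$.*

**Proof.** Let $T$ be feasible in (1). Let $T_l$ be the normalized partial trace of its $l$-th diagonal block in (6) over the multiplicity space. Then $0\le T_l\le I$, so $T_l$ is a sum of at most $m+1$ operators $|\xi\rangle\langle\xi|$ with $\|\xi\|\le1$. Each contributes $N_l(\det A)^l\|\xi\|_A^2$ to $\operatorname{Tr}A^{\otimes n}T$.

Let $x=l/n<1/2$. Feasibility and (6) give $\|\xi\|_{\mathcal F_x}^2\le(n+1)^2$. By Lemma III.2, the contribution of $\xi$ to $\operatorname{Tr}\varrho^{\otimes n}T$ is at most $(n+1)^3e^{n\Psi(x)}$. For $x=1/2$ the same bound follows from (10). There are polynomially many contributions, so $\mathrm{sc}_r\ge-\max\Psi$.

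Conversely, let $x<1/2$ be rational and $\eta>0$. For infinitely many $n$ with $l=xn$, Lemma III.2 gives $\xi$ with $\|\xi\|_{\mathcal F_x}=1$ and $\|\xi\|_\varrho^2\ge(m+1)^{-1}e^{m(\delta(\varrho,\mathcal F_x)-\eta)}$. The test $|\xi\rangle\langle\xi|\otimes I_{N_l}$ is feasible. It accepts $\varrho^{\otimes n}$ with probability at least $(n+1)^{-3}e^{n(\Psi(x)-\eta)}$. Since the limit in (1) exists and $\Psi$ is continuous, $\mathrm{sc}_r\le-\max\Psi$. $\square$

## VI. Equality in the Kubo–Ando bound

Let $(t,\alpha)$ be optimal at rate $r$. We use the notation (3) and write $H:=H_t$. Then

$$b_r=sr-\log\|X\|_\alpha,\qquad r=D(\omega\|G).\tag{11}$$

For $\alpha=1$ this is the definition of optimality. For $\alpha>1$, the second identity is stationarity in $s$: the derivative of $\log\|G^{-s/2}\varrho G^{-s/2}\|_{1/(1-s)}$ is $D(\omega\|G)$.

If $[\varrho,G]=0$, the derivative in $t$ of $D^*_\alpha(\varrho\|G_t)$, or of $D(\varrho\|G_t)$ when $\alpha=1$, is $-\operatorname{Tr}\omega H$. Hence

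$$0<t<1\ \text{ and }\ [\varrho,G]=0\quad\Longrightarrow\quad\operatorname{Tr}\omega H=0.\tag{12}$$

### A. Qubits

**Proof of Theorem I.2.** *Step 1: reduction to one point.* We have $G[x]=\sigma_2[x]\#_t\sigma_1[x]$. Two applications of Lemma III.1(ii) give $U_{\mathcal F_x}\le\phi_{G[x]^u}$ for $u\in[0,1]$. For a unit vector $y$, therefore,

$$(1-2x)(U_{\mathcal F_x}-\phi_\varrho)(G^{s/2}y)\le-s\big(r+h(x)+x\log\det G\big)-(1-2x)\log\langle y,X^{-1}y\rangle.$$

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $X$. Then, for all $x\in[0,1/2]$,

$$\Psi(x)\le-sr+\frac{h(x)}{\alpha}+(1-x)\log\lambda_1+x\log\lambda_2\le-b_r.\tag{13}$$

The second inequality is an equality exactly when $x$ is the smaller eigenvalue of $\omega$. Fix this $x$. By Theorem V.1, (2) is an equality if and only if the first inequality in (13) is one.

Suppose that $x=1/2$. Then $\omega=I/2$ and $\varrho$ commutes with $G$. By (10) and (11), equality holds exactly when $\det\sigma_j\le\det G$ for $j=1,2$. For $t=1$ this is (4). For $0<t<1$ it holds by (12), and so do the conditions in (i).

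From now on let $x<1/2$, and let $y$ be a unit eigenvector for the larger eigenvalue of $\omega$. Put

$$B:=G[x],\qquad B_j:=\sigma_j[x],\qquad V:=U_{\{I,B_1,B_2\}},\qquad g(\zeta):=V(B^{\zeta/2}y).$$

The function $g$ is subharmonic and at most $0$ on the strip $0\le\operatorname{Re}\zeta\le1$. We have shown that

$$\text{(2) is an equality}\iff g(s)=0.\tag{14}$$

For every $M\in\mathbb P$,

$$\operatorname{Tr}\omega\log M=(1-2x)\langle y,(\log M)y\rangle+x\log\det M.\tag{15}$$

By (11) and (15), $\langle y,(\log B)y\rangle=0$.

*Step 2: propagation of equality.* Suppose that $g(s)=0$. If $s>0$, the maximum principle gives $g\equiv0$ on the strip. If $s=0$, then $V$ touches $\phi_I$ from below at $y$. The gradient of $g$ at $0$ is then that of $\log\langle y,B^{\operatorname{Re}\zeta}y\rangle$, which vanishes. Hopf's boundary point lemma again gives $g\equiv0$.

Now $V\le U_{\{B^u,B_j\}}\le\phi_{B^u}$, and the outer two terms agree at $B^{u/2}y_\theta$, where $y_\theta:=B^{i\theta}y$. Lemma III.1(ii) gives

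$$\left\langle y_\theta,\log\left(B^{-u/2}B_jB^{-u/2}\right)y_\theta\right\rangle\le0,\qquad u\in[0,1],\ \theta\in\mathbb R,\ j=1,2.\tag{16}$$

*Step 3: the case $t=1$.* Here $B=B_1$. By (11) and (15), condition (4) is exactly (16) with $j=2$, so it is necessary. Assume now that it holds.

If $B\le I$, then $By=y$ and $V=U_{\{I,B_2\}}$. So (16) with $u=0$ gives $V(y)=0$. If $B\ge I$, then $By=y$ and $V=U_{\{B,B_2\}}$, and we use $u=1$ instead.

Otherwise $\log B$ is indefinite, and $y$ is not an eigenvector of $B$. The points $[B^{u/2}y_\theta]$ then fill a closed annulus. By Lemma III.1(ii), $U_{\{I,B\}}=\phi_{B^u}$ on the circle with parameter $u$. The complement of the annulus consists of two discs. On the disc $D_0$ bounded by the circle $u=0$ we have $U_{\{I,B\}}=\phi_I$, and on the other disc $D_1$ we have $U_{\{I,B\}}=\phi_B$. Define

$$v:=\begin{cases}U_{\{I,B_2\}}&\text{on }D_0,\\ U_{\{I,B\}}&\text{on the annulus},\\ U_{\{B,B_2\}}&\text{on }D_1.\end{cases}$$

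By (16), the two potentials that meet along $\partial D_0$ both touch $\phi_I$ from below there. They therefore agree to first order. The same holds along $\partial D_1$ with $\phi_B$. Thus $v$ is $C^{1,1}$ with non-negative Laplacian almost everywhere, and so it is subharmonic.

On the discs, $v$ lies below $\phi_I$, $\phi_B$ and $\phi_{B_2}$ by construction. On the annulus it lies below the first two, and (16) gives $v=\phi_{B^u}=U_{\{B^u,B_2\}}\le\phi_{B_2}$. Hence $V\ge v$, and $g(s)=0$.

*Step 4: the case $0<t<1$.* Put $\tilde H:=H+\frac{x}{1-2x}(\operatorname{Tr}H)I$. Then

$$G_{t+u}[x]=B^{1/2}e^{u\tilde H}B^{1/2},\qquad[B,\tilde H]\ne0,\qquad(1-2x)\langle y,\tilde Hy\rangle=\operatorname{Tr}\omega H.$$

Assume equality in (2). Using (16) with $u=1$ and both values of $j$, we get $\langle y_\theta,\tilde Hy_\theta\rangle=0$ for all $\theta$. In an eigenbasis of $B$, the off-diagonal entry of $\tilde H$ is non-zero. So $y$ must be an eigenvector of $B$, and $By=y$. Hence $\omega$, and therefore $\varrho$, commutes with $G$.

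The subharmonic function $V(B^{1/2}e^{\zeta\tilde H/2}y)$ is at most $0$ for $-t\le\operatorname{Re}\zeta\le1-t$. It vanishes at the interior point $0$, so it vanishes on this strip. Since $V\le\phi_I$, we get

$$\|B^{1/2}e^{i\theta\tilde H}y\|\ge1,\qquad\theta\in\mathbb R.$$

As $y$ is not an eigenvector of $\tilde H$, the other eigenvalue of $B$ is at least $1$. So $y$ belongs to the smaller eigenvalue of $G$. This is the inequality $\operatorname{Tr}\omega\log G\le\frac12\log\det G$.

Conversely, the conditions in (i) give $By=y$ and $B\ge I$. Then $U_{\{B_1,B_2\}}\le\phi_B\le\phi_I$, so $V=U_{\{B_1,B_2\}}$. By (12), $\langle y,\tilde Hy\rangle=0$. Therefore

$$g(s)=V(y)=\min_{-t\le u\le1-t}\log\langle y,e^{-u\tilde H}y\rangle=0,$$

and (14) completes the proof. $\square$

### B. Arbitrary dimension

The first constraint found in Step 4 persists in every dimension.

**Theorem VI.1.** *Let $\varrho,\sigma_1,\sigma_2$ be invertible states on $\mathbb C^d$, and let $(t,\alpha)$ be optimal at rate $r$ with $0<t<1$. If (2) is an equality, then*
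$$\operatorname{Tr}\omega\,G^{i\theta}HG^{-i\theta}=0,\qquad\theta\in\mathbb R.\tag{17}$$
*For fixed non-commuting $\sigma_1,\sigma_2$, the states $\varrho$ that satisfy (17) for some $t\in(0,1)$ and $\alpha\in[1,\infty)$ form a Lebesgue null set.*

**Proof.** Put $\Sigma_n:=\sigma_1^{\otimes n}+\sigma_2^{\otimes n}$. Suppose that $u\in(0,1)$, $C>0$, and $C^{\otimes n}\le\Sigma_n^u$ for all $n$. Monotonicity of the sandwiched divergence under measurements [2] gives

$$\operatorname{Tr}\varrho^{\otimes n}T\le(\operatorname{Tr}\Sigma_nT)^u\,\big\|\varrho^{1/2}C^{-1}\varrho^{1/2}\big\|_{1/(1-u)}^n$$

for every test $T$. Hence

$$\mathrm{sc}_r\ge ur-\log\big\|\varrho^{1/2}C^{-1}\varrho^{1/2}\big\|_{1/(1-u)}.\tag{18}$$

We construct such operators $C$ by letting the weight of the mean oscillate along one edge of the strip.

Let $w(\theta)$ be $\cos\lambda\theta$ or $\sin\lambda\theta$. For all but finitely many $\lambda$, there is a finite expansion

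$$w(\theta)\,G^{-i\theta/2}HG^{i\theta/2}=\sum_{\eta\ne0}e^{i\eta\theta}Y_\eta,\qquad Y_{-\eta}=Y_\eta^*.$$

The function $Y(\zeta):=\sum_\eta e^{\eta\zeta}Y_\eta/(2\sinh\eta)$ is bounded on the strip $0\le\operatorname{Re}\zeta\le1$, and

$$(Y+Y^*)(u+i\theta)=\sum_\eta\frac{\sinh u\eta}{\sinh\eta}\,e^{i\eta\theta}Y_\eta.\tag{19}$$

For small real $\varepsilon$, put $F(\zeta):=G^{\zeta/2}e^{\varepsilon Y(\zeta)}$. This is unitary on the left edge. On the right edge, (5) and (19) give

$$FF^*=G^{1/2}\left(I+\varepsilon w(\theta)H+O(\varepsilon^2)\right)G^{1/2}\le e^{c\varepsilon^2}G_{t+\varepsilon w(\theta)},$$

with $c$ independent of $\theta$ and $\varepsilon$. We also have $G_v^{\otimes n}\le\Sigma_n$ for $v\in[0,1]$. The three-lines theorem for $\Sigma_n^{-\zeta/2}F(\zeta)^{\otimes n}$ now shows that $C=e^{-cu\varepsilon^2}F(u)F(u)^*$ may be used in (18). Thus $\mathrm{sc}_r\ge uE(u,\varepsilon)$, where

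$$E(u,\varepsilon):=r-c\varepsilon^2-\frac1u\log\left\|\varrho^{1/2}\big(F(u)F(u)^*\big)^{-1}\varrho^{1/2}\right\|_{1/(1-u)}.$$

The logarithm vanishes at $u=0$, so $E$ extends smoothly there, with $E(0,0)=r-D(\varrho\|G)$. By (19),

$$\partial_\varepsilon E(s,0)=\sum_\eta\frac{\sinh s\eta}{s\sinh\eta}\operatorname{Tr}\omega Y_\eta=\int_{\mathbb R}\beta_s(\theta)\,w(\theta)\operatorname{Tr}\omega\,G^{-i\theta/2}HG^{i\theta/2}\,d\theta.\tag{20}$$

Here $\beta_s(\theta)=\frac{\sin\pi s}{2s(\cosh\pi\theta+\cos\pi s)}>0$ is the normalized Poisson kernel of the strip, and limits are taken when $s=0$.

If (20) is non-zero, choose $\varepsilon$ with $E(s,\varepsilon)>E(s,0)$. For $s>0$ this gives $\mathrm{sc}_r>sE(s,0)=b_r$. For $s=0$ it gives $\mathrm{sc}_r\ge uE(u,\varepsilon)>0=b_r$ for small $u>0$. So equality in (2) forces (20) to vanish for all the functions $w$ above. Uniqueness of the Fourier transform gives (17).

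For the last assertion, put $H':=i[\log G,H]$ and $H'':=i[\log G,H']$. Condition (17) makes $\omega$ orthogonal to $H$, $H'$ and $H''$. The last two are non-zero, mutually orthogonal, and orthogonal to $G$. So the three are linearly independent unless $\operatorname{Tr}GH=\frac{d}{dt}\operatorname{Tr}G_t=0$. Since $t\mapsto\operatorname{Tr}G_t$ is strictly convex, this happens for at most one $t$.

Allow $\omega>0$ to have any trace. The triples $(\omega,t,\alpha)$ satisfying (17) then lie in a union of two smooth manifolds, of dimensions $(d^2-3)+2$ and $(d^2-2)+1$. Their image under the smooth map $(\omega,t,\alpha)\mapsto G_t^{s/2}\omega^{1/\alpha}G_t^{s/2}$ is a scale-invariant null set in the $d^2$-dimensional positive cone. Its section of trace one is therefore null as well. $\square$

**Remark VI.2.** The case $\alpha=1$ also bears on the direct exponent. Suppose that (2) is strict at $r_0:=\min_tD(\varrho\|G_t)$. By continuity, $\mathrm{sc}_r>0$ on an interval of rates below $r_0$, so the direct exponent vanishes there. Its Kubo–Ando upper bound from [1] is

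$$\inf_{t\in[0,1]}\ \sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\left[r-D_\alpha(\varrho\|G_t)\right],$$

where $D_\alpha$ is the Petz divergence. This is positive for all $r<r_0$, because $D_\alpha(\varrho\|G_t)\to D(\varrho\|G_t)$ uniformly in $t$ as $\alpha\nearrow1$. So that bound is strict on the same interval.

## VII. Conclusion

For positive definite $2\times2$ matrices, the operators that give valid single-copy bounds are described by convex bodies with flat boundary in hyperbolic space. The Kubo–Ando segment of [1] is the degenerate member of this family. The underlying obstacle problem gives the strong converse exponent for invertible qubit states. It also decides equality in (2) whenever an optimal pair exists.

Three things are not settled here.

- When the supremum in (2) is approached only as $\alpha\to\infty$, Theorem V.1 still gives the qubit exponent, but we have no closed-form criterion for equality.
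- For the direct exponent we have only Remark VI.2.
- In dimension three and higher, we have neither a comparable description of $\max\mathcal C(\mathcal R)$ nor a sufficient condition to complement (17).

## Appendix: Examples

**Nearly pure states.** Let $\psi_1,\dots,\psi_k$, $k\ge3$, be pairwise non-parallel unit vectors in $\mathbb C^2$. The corresponding weakly depolarized states are proportional to

$$P_j=\varepsilon^{-1/2}|\psi_j\rangle\langle\psi_j|+\varepsilon^{1/2}\big(I-|\psi_j\rangle\langle\psi_j|\big)\in\mathbb H.$$

Let $\mathcal R=\{P_1,\dots,P_k\}$. The potential $v(z):=\frac1k\sum_j\log|\det(\psi_j,z)|^2$ is harmonic away from the points $[\psi_j]$.

For unit vectors $z$ in the disc $|\det(\psi_j,z)|^2\le\varepsilon$, we have $U_{\mathcal R}\le\phi_{P_j}\le\frac12\log\varepsilon+\log2$. On the boundary of this disc, $v=\frac1k\log\varepsilon+O(1)$ as $\varepsilon\to0$. Applying the maximum principle to $U_{\mathcal R}-v$ outside the discs, and using $v\le\phi_I$, we get

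$$U_{\mathcal R}\le\phi_I-\left(\tfrac12-\tfrac1k\right)\log\tfrac1\varepsilon+O(1).$$

So $\max\mathcal C(\mathcal R)$ contains a ball about $I$ of radius $(\frac12-\frac1k)\log\frac1\varepsilon-O(1)$. The geodesic convex hull of $\mathcal R$ stays inside the convex hull of $k$ fixed rays. Hence there are maximal elements arbitrarily far from all iterated Kubo–Ando means of $\mathcal R$.

**An unstable case of equality.** Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. For $a,c>0$ and $0<\ell<1$, put

$$R:=\sqrt{a^2+c^2},\qquad\sigma_{1,2}:=\frac{e^{a\mathsf Z\pm c\mathsf X}}{2\cosh R},\qquad\varrho:=\frac{I-\ell\mathsf Z}{2}.$$

Let $R_t$ be the distance of $(2\cosh R)G_t\in\mathbb H$ from $I$. The ratio $\operatorname{Tr}\mathsf ZG_t/\operatorname{Tr}G_t$ is constant along the geodesic and equals $\frac aR\tanh R$. So the $\mathsf Z$-coefficient of $\log G_t$ is $\frac aR\tanh R\cdot\frac{R_t}{\tanh R_t}$. It follows that $D(\varrho\|G_t)$ has its unique minimum at $t=1/2$.

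The mean $G_{1/2}$ is diagonal, and its eigenvalues are ordered oppositely to those of $\varrho$. By Theorem I.2(i), the strong converse exponent becomes positive exactly above $D(\varrho\|G_{1/2})$. This is strictly less than both pairwise relative entropies.

Now add an arbitrarily small non-zero multiple of $\mathsf Y$ to $\varrho$. The optimal weight remains in $(0,1)$, but the new state commutes with no $G_t$. So (2) becomes strict at the corresponding rate.
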